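# Approximate realization of annotated graphs by probability distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular annotated graphs were introduced by Paz, Geva and Studený to store irrelevance relations beyond the reach of undirected graphs, directed acyclic graphs and chain graphs. Every relation of the three older kinds is induced by a probability distribution. A regular annotated graph, in contrast, may violate a valid law of conditional independence. We ask whether such a violation remains detectable when independence is known only up to a small error and the numbers of values of the variables are not bounded in advance.

It does not. For every regular annotated graph and every $\varepsilon>0$ we construct a strictly positive finite distribution in which each represented statement has conditional mutual information at most $\varepsilon$ and each other statement has conditional mutual information at least 1. For a fixed number of vertices, polynomially many values in $1/\varepsilon$ suffice, and one graph on four vertices requires polynomial growth. Consequently, no unconditional linear information inequality, of Shannon type or not, derives a new statement from the represented ones, and the relation of every regular annotated graph is induced by a polymatroid.

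**Keywords:** irrelevance relation, regular annotated graph, approximate implication, information inequality, polymatroid

## 1. Introduction

### 1.1. Motivation

A graphical scheme for irrelevance is usually justified by a completeness theorem: some distribution has exactly the independencies read from the graph. No sound probabilistic argument can then improve on the reading criterion. Such theorems are known for Undirected Graphs (UGs), Directed Acyclic Graphs (DAGs) and Chain Graphs (CGs); see [4, 11].

The regular annotated graphs of [8] include all three schemes, but they have no theorem of this form. In Section 3.4 we give a family of doubly exponentially many of them, almost none of which corresponds to a distribution. So there are probabilistic inferences that their membership algorithm misses.

Independencies obtained from data, however, hold only approximately. An inference rule is of use for them if it is *stable*, meaning that small errors in its premises force a small error in its conclusion. This suggests the question of the paper: *does the membership algorithm ever miss a stable inference?*

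We show that it never does, if errors are measured by conditional mutual information and stability is required uniformly in the numbers of values. Every regular annotated graph describes some strictly positive distribution to any prescribed precision.

### 1.2. Organization

Section 2 recalls annotated graphs and the related work. Section 3 gives the construction, the main theorems and an example. Sections 4 and 5 contain the graphical and the probabilistic parts of the main proof. Consequences and open problems are in Section 6, and the lower bound is proved in Section 7.

## 2. Background

### 2.1. Triplets and Information

Let $V$ be a set of $n$ attributes. Juxtaposition denotes union. A *triplet* $(X,Z,Y)$ consists of disjoint subsets of $V$ and states that $X$ is independent of $Y$ given $Z$. A *relation* is a set of triplets.

All random variables take finitely many values, and logarithms are natural. For a distribution $P$ with entropy function $H$, the conditional mutual information is
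$$\Delta_P(X,Z,Y)=H(XZ)+H(YZ)-H(XYZ)-H(Z).$$
We use the same notation for any three random variables. The relation *induced* by $P$ consists of the triplets on which $\Delta_P$ vanishes.

We need the chain rule, data processing, and additivity over independent products [3]. We also use the bound
$$\Delta_P(x,z,y)\le \sum P\ln (P/Q), \tag{1}$$
valid for every distribution $Q$ of $(x,y,z)$ under which $x$ and $y$ are independent given $z$. Equality holds for $Q=P(xz)P(yz)/P(z)$.

### 2.2. Annotated Graphs

The notions of this subsection come from [8]. An *element* $k$ has a *domain* $D(k)$, which is a pair of vertices or is empty, and a *range* $R(k)\subseteq V\setminus D(k)$. It is *degraded* if its domain is empty and *void* if its range is empty. An *annotated graph* $(G,K)$ consists of an UG over $V$ and a set of elements. By a range we always mean the range of an element of $K$.

An edge is *durable* if it is the domain of no element. A path is durable if all its edges are. The *interior* of a path consists of its vertices other than its ends. Write $x\le w$ if every range containing $x$ contains $w$. The annotated graph is *regular* if the following conditions hold.

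- **(R1)** If $v\in D(k)$ and $w\in R(k)$, some durable path from $v$ to $w$ lies in $\{v\}\cup R(k)$ and has all its vertices $\le w$.
- **(R2)** The ranges of the elements with a given non-empty domain are closed under union.
- **(R3)** Let the interior of a path lie in a range containing neither end. Suppose that one end lies in some range and that the ends are not joined by a durable edge. Then some element has the ends of a subpath as its domain and contains the interior of that subpath in its range.

Call a durable path $x_0,\dots,x_l$, $l\ge0$, *rising* if $x_0\le\dots\le x_l$. Regular annotated graphs have two further properties [8, Lemma 4.1 and proof of Lemma 4.6].

- **(R4)** If $D(k)$ meets $R(l)$, then $R(k)\subset R(l)$.
- **(R1\*)** The path in (R1) can be chosen rising.

**The membership algorithm.** Given $(X,Z,Y)$, discard the elements whose ranges meet $XYZ$. List the others so that $k$ precedes $l$ whenever $D(k)$ meets $R(l)$. While the list is non-empty, let $T$ be the current range of its first entry and perform three steps.

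1. *Degradation.* Empty the domain of every entry $k$ whose domain vertices are joined by a path with non-empty interior in $T\setminus R(k)$.
2. *Restriction.* Join any two vertices outside $T$ that are connected by a path with interior in $T$. Remove $T$ from the graph and from all ranges.
3. *Reduction.* For each void non-degraded entry, remove the edge between its domain vertices, if there is one. Drop all void entries.

The triplet is *represented* if $Z$ separates $X$ from $Y$ in the final graph. The answer is independent of the list, and the represented triplets form a graphoid $I(G,K)$ [8, Theorems 4.1 and 4.2].

A void element may be listed first, so Step 3 can be performed once in advance. This preserves regularity, and degraded elements can then be dropped [8, Consequences 4.1 and 4.2]. We therefore assume throughout that $(G,K)$ is regular and has no void or degraded elements.

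### 2.3. Exact and Approximate Implication

Following Kenig and Suciu [7], a relation $\Sigma$ *approximately implies* a triplet $t$ if, for some constant $\lambda$ and all $P$,
$$\Delta_P(t)\le\lambda\sum_{t'\in\Sigma}\Delta_P(t').$$
Exact and approximate implication agree for saturated premises [7] and for the recursive bases of DAGs [6]. They differ in general [7].

That difference rests on the *essentially conditional* inequalities of Kaced and Romashchenko [5], which involve four or five variables. The conditional Ingleton inequalities on four variables were classified by Studený [10] and Boege [1]. Here we determine approximate implication for a whole graphical class, on any number of variables, in which it differs from exact implication.

Two ideas are borrowed. The first is the configuration in [5] of two points lying on a random line and a random parabola. The case $r=1$, $m=2$ of our procedure is a variant of it. The second is the usual device of multiplying independent distributions, one for each missing triplet [4, 11].

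## 3. Approximate Realization

### 3.1. Definitions and Notation

A set is *closed* if its complement is a union of ranges, possibly the empty union. The smallest closed superset of $S$ is denoted by $[S]$. The *trace* of a set on a closed set $A$ is its intersection with $A$. The trace of a rising path is an initial segment of that path.

A pair $uv$ of distinct vertices is *loose* if it is not a durable edge. For a loose pair, let $\mathcal R(uv)$ consist of the ranges of the elements with domain $uv$, together with $\emptyset$ if $uv$ is not an edge of $G$. This family is non-empty and closed under union.

**Definition 3.1.** A *bridge* of a loose pair $uv$ is the interior $N$ of a durable path from $u$ to $v$ such that

- every range meeting $N\cup uv$ contains $N$;
- some range contains $N$ and neither $u$ nor $v$.

A closed set therefore either contains $N\cup uv$ or is disjoint from $N$.

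**Definition 3.2.** Let $A$ be closed and let $uv\subseteq A$ be loose. A set $R\in\mathcal R(uv)$ *cancels* $uv$ at $A$ if $R\cap A=\emptyset$ and every bridge of $uv$ lies in $A$ or in $R$. The graph $G_A$ has vertex set $A$. Its edges are the durable edges within $A$ and the loose pairs not cancelled at $A$.

Lemma 4.2 will show that the membership algorithm tests separation in $G_{[XYZ]}$. Two subsets of $A$ *touch* if they intersect or are joined by an edge of $G_A$. In particular, sets that touch are non-empty.

**Definition 3.3.** A *route* for $(X,Z,Y)$ consists of subsets $U_0,\dots,U_r$ and $C_{ij}$ of $V$, where $r\ge0$, $m\ge2$, $1\le i\le r$ and $1\le j\le m$. The sets may overlap or coincide. We require:

- **(W1)** $U_0$ meets $X$, $U_r$ meets $Y$, no $U_i$ meets $Z$, and every $C_{ij}$ meets $XYZ$.

For every closed set $A$ we also require:

- **(W2)** Every non-empty trace of a set of the route is connected in $G_A$.
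- **(W3)** If $C_{ij}$ meets $A$, its trace touches the traces of both $U_{i-1}$ and $U_i$.
- **(W4)** If $C_{i1},\dots,C_{im}$ all meet $A$, the traces of $U_{i-1}$ and $U_i$ touch.

### 3.2. Realization Procedure

The input is a route and a power of two $s\ge4$. Put
$$M=s^{2m-1},\qquad \rho=s^{-2}.$$
Split the field $\Omega$ with $2M$ elements into two sets $\Omega_0,\Omega_1$ of size $M$. Fix $B\subseteq\Omega$ of size $2M\rho$. Let $\mu$ be the law of the set $f^{-1}(B)$, where $f$ is a uniformly random polynomial over $\Omega$ of degree at most two. This set has at most $(2M)^3$ possible values. By interpolation, any three distinct points belong to it independently, each with probability $\rho$.

1. *Bits.* Draw independent fair bits $\beta_0,\dots,\beta_r$.
2. *Points.* For $i=1,\dots,r$, draw $\xi_i\in\Omega_{\beta_{i-1}}$ and $\eta_i\in\Omega_{\beta_i}$ uniformly and independently. For $i=0,\dots,r$, put $\zeta_i=(\eta_i,\beta_i,\xi_{i+1})$, omitting undefined entries.
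3. *Sets.* Given the points, draw the sets $\gamma_{ij}$ independently, each from $\mu$ conditioned on containing $\xi_i$ and $\eta_i$.
4. *Output.* The value of an attribute $v$ is the list of all $\zeta_i$ with $v\in U_i$ and all $\gamma_{ij}$ with $v\in C_{ij}$.

The idea is as follows. Any $m-1$ of the sets $\gamma_{i1},\dots,\gamma_{im}$ have about $2s$ common points, among which $\xi_i$ and $\eta_i$ remain almost independent. All $m$ sets usually have no other common point. They then reveal the unordered pair $\{\xi_i,\eta_i\}$, which ties $\beta_{i-1}$ to $\beta_i$.

### 3.3. Main Results

**Definition 3.4.** A distribution $P$ is an *$\varepsilon$-realization* of a relation $I$ if $\Delta_P(t)\le\varepsilon$ for every $t\in I$ and $\Delta_P(t)\ge1$ for every $t\notin I$.

**Theorem 3.1.** *For every $n$ there is a constant $c(n)$ with the following property. If $(G,K)$ is a regular annotated graph on $n$ vertices and $0<\varepsilon\le1/2$, then $I(G,K)$ has a strictly positive $\varepsilon$-realization in which each attribute takes at most $\varepsilon^{-c(n)}$ values.*

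**Theorem 3.2.** *There is a regular annotated graph on four vertices whose relation is induced by no distribution. For all sufficiently small $\varepsilon$, every $\varepsilon$-realization of this relation has an attribute with more than $\varepsilon^{-1/5}$ values.*

### 3.4. Example

Let $C=\{c_1,\dots,c_m\}$, $m\ge2$, and $V=\{a,b\}\cup C$. Let $G$ have the edges $ab$, $ac_j$ and $bc_j$. For a union-closed family $\mathcal F$ of non-empty subsets of $C$, put
$$K=\{(ab,R):R\in\mathcal F\}.$$
Single edges verify (R1), and (R2) is assumed. Condition (R3) is vacuous because $C$ spans no edge and all edges meeting $C$ are durable.

For a closed set $A\ne V$, the graph $G_A$ is the induced subgraph of $G$ with $ab$ removed. By Lemma 4.2, $(a,J,b)$ is represented exactly when $C\setminus J\in\mathcal F$. Also $(J_1,abJ_3,J_2)$ is represented for all disjoint $J_1,J_2,J_3\subseteq C$.

Every distribution obeys the known rule (see [10, 12])
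$$(a,\emptyset,b),\ (a,c,b),\ (a,d,b),\ (c,ab,d)\ \Rightarrow\ (a,cd,b). \tag{2}$$
Indeed, the premises give
$$P(abcd)=\frac{P(ac)P(ad)}{P(a)P(c)}\cdot\frac{P(bc)P(bd)}{P(b)P(d)}.$$
The graph with $C=\{c,d\}$ and $\mathcal F=\{c,d,cd\}$ represents the premises but not the conclusion. This is the graph of Theorem 3.2. A route for the missing conclusion is $U_0=\{a\}$, $U_1=\{b\}$, $C_{11}=\{c\}$, $C_{12}=\{d\}$.

Such failure is typical in this family. The sets $J$ with $(a,J,b)\in I(G,K)$ are closed under intersection. If a distribution induces the relation, they are also closed under union: apply (2) conditionally on $J\cap J'$, with $c=J\setminus J'$ and $d=J'\setminus J$.

A non-empty family closed under both operations is determined by its least member and, for each $c_j$, its least member containing $c_j$, if any. So at most $2^{(m+1)^2}$ of our relations are induced by distributions. On the other hand, $\mathcal F$ may consist of all sets of size greater than $\lfloor m/2\rfloor$ and any collection of sets of size $\lfloor m/2\rfloor$. This gives $2^{\binom m{\lfloor m/2\rfloor}}$ different relations, and Theorem 3.1 applies to all of them.

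## 4. Proofs

We first express the membership algorithm in terms of bridges. We then construct a route for each triplet that is not represented.

### 4.1. Bridges

A *durable chord* of a path is a durable edge joining two of its non-consecutive vertices.

**Lemma 4.1.**

(a) *If $uv$ is loose and $u$ or $v$ lies in a range, then the largest member of $\mathcal R(uv)$ contains every bridge of $uv$.*

(b) *Let a durable path have no durable chord and have a non-empty interior lying in a range that contains neither end. Then the interior of some subpath is a bridge of the ends of that subpath.*

(c) *If $w\in R\in\mathcal R(uv)$, then a rising path leads to $w$ from a bridge of $uv$ contained in $R$.*

**Proof:**
(a) Apply (R3) to a path defining a bridge $N$, and let $q$ be the resulting element. The corresponding subpath is not a single edge, because its edges are durable. Thus $R(q)$ meets $N$ and hence contains it. This forces $D(q)=uv$.

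(b) Choose a shortest subpath whose interior $N$ is non-empty and lies in a range containing neither of its ends $u,v$. The pair $uv$ is loose. Let $R$ be any range meeting $N\cup uv$. We show that $N\subseteq R$.

If $u,v\notin R$, take a maximal run of vertices of $R$ in $N$, together with its two neighbours on the path. By minimality this is the whole subpath.

If $R$ contains an end, apply (R3) to obtain an element $q$. Its subpath has non-empty interior, so by minimality $D(q)=uv$ and $N\subseteq R(q)$. Now $R(q)\subseteq R$ by (R4).

(c) Among the vertices of $R$ from which a rising path leads to $w$, choose a $\le$-minimal one, $w'$. By (R1\*), rising paths lead from $u$ and from $v$ to $w'$ through $R$. By minimality, each of their vertices $x\ne u,v$ satisfies $x\le w'\le x$.

The union of the two paths contains a durable path from $u$ to $v$. Its interior lies in $R$ and is a bridge, since $u,v\le w'$. From any vertex of this bridge one can rise to $w'$ and then to $w$. □

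### 4.2. The Membership Algorithm in Closed Form

**Lemma 4.2.** *On input $(X,Z,Y)$, the membership algorithm ends with the graph $G_{[XYZ]}$.*

**Proof:**
We identify each entry of the list with the element it came from. The symbols $D(k)$, $R(k)$ and the words durable, loose and bridge refer to the original annotated graph. Let $W$ be the current vertex set between iterations. We prove two statements by induction.

(i) $W$ is closed and contains $XYZ$, and the current graph is $G_W$.

(ii) The list consists of the undiscarded elements $k$ whose ranges meet $W$. Such an entry has current range $R(k)\cap W$. It is non-degraded exactly when every bridge of $D(k)$ lies in $W\cup R(k)$.

Both hold initially, when $W=V$. Let $p$ be the first entry, and put $T=R(p)\cap W$ and $W'=W\setminus T$. The set $W'$ is closed and contains $XYZ$.

*Loose pairs meeting $T$.* Let $wv\subseteq W$ be loose, with $w\in T$. An element $k$ with domain $wv$ has $R(k)\subseteq R(p)$ by (R4). So it was not discarded, and it was listed before $p$. It has already left the list, whence $R(k)\cap W=\emptyset$. By Lemma 4.1(a), all bridges of $wv$ are disjoint from $W$, and $wv$ is cancelled at $W$. In particular, no domain in the list meets $T$, and every edge of $G_W$ meeting $T$ is durable.

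*Paths through $T$.* Let $uv\subseteq W'$ be loose and let $T'\subseteq T$. We claim:

(∗) $G_W$ has a path from $u$ to $v$ with non-empty interior in $T'$ if and only if a bridge of $uv$ lies in $T'$.

A bridge supplies such a path. Conversely, a shortest such path is durable and has no durable chord. By Lemma 4.1(b), applied with $R(p)$, the interior of some subpath is a bridge. This bridge lies in $W$, so by the preceding paragraph neither end of the subpath is in $T$. The subpath is therefore the whole path.

*The iteration.* Each bridge is contained in, or disjoint from, each of $W$, $T$ and $R(k)$. Apply (∗) with $T'=T\setminus R(k)$. After Step 1, the entry $k$ is non-degraded exactly when all bridges of $D(k)$ lie in $W'\cup R(k)$. This gives (ii) for $W'$.

Durable edges within $W'$ are never removed. Let $uv\subseteq W'$ be loose. By (∗) with $T'=T$, it is a non-edge after Step 2 exactly when it is cancelled at $W$ and has no bridge in $T$. Equivalently, it is cancelled at $W'$ by a set disjoint from $W$.

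In Step 3, $uv$ is the domain of a void non-degraded entry exactly when it is cancelled at $W'$ by a set meeting $W$. Here we use that such a set avoids $XYZ$, so its element was not discarded. The two cases together show that the new graph is $G_{W'}$.

When the list is empty, $W$ avoids every range disjoint from $XYZ$. Hence $W=[XYZ]$. □

### 4.3. Existence of Routes

**Lemma 4.3.** *Every triplet outside $I(G,K)$ has a route with $r<n$ and $m=2^n$.*

**Proof:**
Let the triplet be $(X,Z,Y)$. Put $S=XYZ$ and $A_0=[S]$. Call a bridge *seen* if a rising path leads from one of its vertices to $S$. Seen bridges lie in $A_0$, and unseen bridges avoid $S$.

Call a loose pair $uv\subseteq A_0$ *balanced* if some $R\in\mathcal R(uv)$ contains all its unseen bridges and none of its seen ones. By Lemma 4.1(c), such an $R$ avoids $S$, and therefore avoids $A_0$. Thus a balanced pair is cancelled at $A_0$, and all its bridges within $A_0$ are seen.

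A *link* is a loose pair within $A_0\setminus Z$ that is unbalanced or has a seen bridge disjoint from $Z$. The preceding paragraph gives two facts.

(L1) Every edge of $G_{A_0}$ outside $Z$ is durable or is a link.

(L2) A loose pair within $A_0\setminus Z$ that has a bridge within $A_0\setminus Z$ is a link.

By Lemma 4.2 and (L1), some path of durable edges and links joins $X$ to $Y$ within $A_0\setminus Z$. Take a shortest one. Removing its links cuts it into durable paths, which we call *pieces*.

A piece has no durable chord. By (L2) and minimality, none of its subpaths has a bridge of its ends as its interior. Lemma 4.1(b) now shows that the vertices of a piece outside any given range are consecutive. Hence the trace of a piece on any closed set is a subpath or is empty.

To each link $uv$ of the path we attach sets $L_u\ni u$ and $L_v\ni v$ disjoint from $Z$, and a family $\mathcal C$ of sets meeting $S$. They will satisfy the following for every closed $A$.

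(α) The trace of $L_u$ is empty, or is connected and contains $u$. The same holds for $L_v$ and $v$.

(β) Each non-empty trace of a member of $\mathcal C$ is connected and touches the traces of both $L_u$ and $L_v$.

(γ) If all members of $\mathcal C$ meet $A$, the traces of $L_u$ and $L_v$ touch.

*Case 1: $uv$ is unbalanced.* Let $L_u$ consist of $u$ and the vertices of all unseen bridges of $uv$, and let $L_v=\{v\}$. For each seen bridge $N$ of $uv$, put into $\mathcal C$ the union of $N$ and one rising path from $N$ to $S$. A closed set meeting this union contains $N\cup uv$ and meets the path in an initial segment. A closed set meeting an unseen bridge contains it together with $uv$. This gives (α) and (β).

Suppose that all members of $\mathcal C$ meet $A$. We first check that $u,v\in A$. This is clear if $\mathcal C\ne\emptyset$. If $\mathcal C=\emptyset$, all bridges are unseen. Since the pair is unbalanced, Lemma 4.1(a) then shows that neither $u$ nor $v$ lies in any range.

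If an unseen bridge lies in $A$, it is adjacent to $v$, and (γ) holds. Otherwise the bridges within $A$ are exactly the seen ones. A set cancelling $uv$ at $A$ would then make $uv$ balanced. So $uv$ is an edge of $G_A$, and (γ) holds again.

*Case 2: $uv$ is balanced.* Then it has a seen bridge $N$ disjoint from $Z$. Take a rising path $\pi$ from $N$ to $S$, stopped at its first vertex $z$ in $S$. Put
$$L=N\cup(\pi\setminus Z),\qquad L_u=\{u\}\cup L,\qquad L_v=\{v\}\cup L,\qquad \mathcal C=\{\{z\}\}.$$
Only the last vertex of $\pi$ can lie in $Z$, so (α) follows as before. If $z\in A$, then $A$ contains $\pi$, $N$, $u$ and $v$. Since $z$ belongs to $L$ or is adjacent to it, (β) and (γ) follow.

Enlarge each piece by the sets $L_u$ or $L_v$ attached at its ends. By (α), its non-empty traces remain connected. Whenever a link has $\mathcal C=\emptyset$, merge the sets on its two sides. By (γ), connectedness of the traces is again preserved. Call the resulting sets $U_0,\dots,U_r$.

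List the family of the $i$-th remaining link as $C_{i1},\dots,C_{im}$, repeating members until $m=2^n$. Conditions (W1) and (W2) hold by construction, while (W3) and (W4) follow from (β) and (γ). □

## 5. Realization Procedure - Additional Proofs

Let $P$ be produced by the procedure from a route for $t=(X,Z,Y)$. The variables $\zeta_i$ are independent, and the joint law of all auxiliary variables is
$$\prod_{i=0}^r P(\zeta_i)\ \prod_{i=1}^r\prod_{j=1}^m \mu(\gamma_{ij})\,\mathbf 1[\xi_i\in\gamma_{ij}]\,\mathbf 1[\eta_i\in\gamma_{ij}]\,\rho^{-|\{\xi_i,\eta_i\}|}. \tag{3}$$

### 5.1. The Two Estimates

**Lemma 5.1.** *$\Delta_P(t')\le r/s$ for every $t'\in I(G,K)$.*

**Proof:**
Let $t'=(X',Z',Y')$ and $A=[X'Y'Z']$. The trace of $\zeta_i$ or $\gamma_{ij}$ means the trace of $U_i$ or $C_{ij}$ on $A$. Call a variable *visible* if its trace is non-empty. By (W3), if $\gamma_{ij}$ is visible, so are $\zeta_{i-1}$ and $\zeta_i$. The law $P_A$ of the visible variables is therefore obtained from (3) by omitting the terms that belong to invisible variables.

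Let $m_i$ be the number of visible variables among $\gamma_{i1},\dots,\gamma_{im}$. For every $i$ with $m_i<m$, replace each factor $\rho^{-|\{\xi_i,\eta_i\}|}$ by $\rho^{-2}$. This gives a function $q\ge P_A$ of total mass
$$\sigma=\mathbf E\prod_{i:\,m_i<m}\rho^{-m_i\mathbf 1[\xi_i=\eta_i]}.$$
Given the bits, the events $\xi_i=\eta_i$ are independent, and each has probability at most $1/M$. Hence
$$\sigma\le\left(1+\rho^{-(m-1)}/M\right)^r=(1+1/s)^r.$$
By (W3) and (W4), $q$ is a product of factors, each depending on at most one variable or on two variables whose traces touch.

Let $A_1$ be the union of the components of $G_A-Z'$ that meet $X'$. By Lemma 4.2, it avoids $Y'$. Divide the visible variables into three lists:

- $z$ consists of those whose traces meet $Z'$;
- $x$ consists of the remaining ones whose traces meet $A_1$;
- $y$ consists of all the others.

By (W2), the traces of the variables in $x$ lie within $A_1$. They do not touch the traces of the variables in $y$. So $x$ and $y$ are independent given $z$ under the distribution $q/\sigma$.

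The value of $Z'$ and the list $z$ determine each other. The value of $X'$ is a function of $(x,z)$, and that of $Y'$ is a function of $(y,z)$. Thus (1) yields
$$\Delta_P(t')\le\Delta_P(x,z,y)\le\sum P_A\ln\frac{\sigma P_A}{q}\le\ln\sigma\le\frac rs.\qquad\square$$

**Lemma 5.2.** *If $s\ge r$, then $\Delta_P(t)\ge 4^{-r}/2$.*

**Proof:**
Let $\gamma$ be the list of all $\gamma_{ij}$. By (W1), the value of $Z$ consists only of entries of $\gamma$, and every entry of $\gamma$ occurs in $X$, $Y$ or $Z$. Moreover, $X$ determines $\beta_0$ and $Y$ determines $\beta_r$. Data processing and the chain rule give
$$\Delta_P(t)\ge\Delta_P(\beta_0,\gamma,\beta_r).$$

Let $E$ be the event that, for each $i$, the set $\bigcap_j\gamma_{ij}$ consists of one point of $\Omega_0$ and one point of $\Omega_1$. It depends only on $\gamma$. The bits alternate with probability $2^{-r}$. Given alternating bits and the points, the $i$-th intersection contains a third point with probability at most $2M\rho^m=2/s\le1/2$, independently for different $i$. Hence $P(E)\ge4^{-r}$.

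Fix a value of $\gamma$ in $E$. Each bit sequence is compatible with exactly one choice of the points. By (3), its conditional probability is proportional to $\rho^{me}$, where $e$ counts the indices with $\beta_{i-1}=\beta_i$.

Consequently $\beta_0$ is conditionally a fair bit, independent of the successive differences modulo 2. The bit $\beta_r$ differs from $\beta_0+r$ modulo 2 with probability at most $r\rho^m\le s^{-3}\le1/64$. The binary entropy of $1/64$ is below $0.1$, so the two bits share information at least $\ln2-0.1>1/2$. Averaging over $\gamma$ completes the proof. □

### 5.2. Proof of Theorem 3.1

Let $s$ be the least power of two with $s\ge2n\,16^n/\varepsilon$. There are at most $4^n$ triplets outside $I(G,K)$. For each of them take a route from Lemma 4.3 and run the procedure $4^n$ times. Make all runs independent, and let each attribute record its values in all of them.

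By additivity and Lemma 5.1, each represented triplet has conditional mutual information at most $16^n n/s\le\varepsilon/2$. By Lemma 5.2, each other triplet has conditional mutual information at least $4^n\cdot4^{-(n-1)}/2=2$.

An attribute records at most $16^n n(m+1)$ auxiliary variables, each with at most $(2M)^3\le s^{6m}$ values. Since $m=2^n$ and $\varepsilon\le1/2$, it takes at most $\varepsilon^{-c(n)}$ values for a suitable $c(n)$.

Finally, mix in a small multiple of the uniform distribution on the product of the value sets. The result is strictly positive, and by continuity it is an $\varepsilon$-realization. □

## 6. Discussion

### 6.1. Annotated Graphs and Stable Inference

The first consequence answers the question of Section 1.1.

**Consequence 6.1.** *Let $(G,K)$ be regular and let $t\notin I(G,K)$. There is no function $\varphi$, continuous at $0$ with $\varphi(0)=0$, such that*
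$$\Delta_P(t)\le\varphi\Big(\sum_{t'\in I(G,K)}\Delta_P(t')\Big)$$
*for all strictly positive $P$. In particular, $I(G,K)$ approximately implies exactly its own triplets.*

**Proof:**
Let $\varepsilon\to0$ in Theorem 3.1. □

Thus every valid probabilistic inference leading out of $I(G,K)$ is essentially conditional in the sense of [5]. By [8, Theorems 5.1 and 5.2], this covers the graphoid closure of every nest of UGs. It does not assert that all graphoid derivations are stable. The Intersection axiom is not, as small positive perturbations of three identical fair bits show.

A *polymatroid* is a monotone submodular function $h$ on the subsets of $V$ with $h(\emptyset)=0$. Define $\Delta_h$ by the formula for $\Delta_P$, with $h$ in place of $H$. The relations $\{t:\Delta_h(t)=0\}$ are the *structural* independence models of [9].

**Consequence 6.2.** *The relation of every regular annotated graph is induced by an integer-valued polymatroid.*

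**Proof:**
The polymatroids form a cone with finitely many integer generators, and this cone contains all entropy functions. Let $h$ be the sum of those generators $g$ for which $\Delta_g$ vanishes on $I(G,K)$. Suppose that $\Delta_h(t)=0$. Then, for large $\lambda$, the inequality $\Delta_g(t)\le\lambda\sum_{t'\in I(G,K)}\Delta_g(t')$ holds for every generator $g$. It therefore holds for every entropy function, and Consequence 6.1 gives $t\in I(G,K)$. □

The theorem also limits what can be represented, even with additional hidden vertices.

**Consequence 6.3.** *There is a graphoid on four attributes that is not the restriction of $I(G,K)$ to those attributes for any regular annotated graph on any larger or equal vertex set.*

**Proof:**
Take $(a,cd,b)$, $(c,a,d)$, $(c,b,d)$ and $(a,\emptyset,b)$, with their symmetric images and the trivial triplets. This is a graphoid: the pairs $ab$ and $cd$ are disjoint, so neither Contraction nor Intersection applies non-trivially. Expansion in entropies gives Studený's identity (see [9])
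$$\begin{aligned}&\Delta_P(a,cd,b)+\Delta_P(c,a,d)+\Delta_P(c,b,d)+\Delta_P(a,\emptyset,b)\\&\qquad=\Delta_P(c,ab,d)+\Delta_P(a,c,b)+\Delta_P(a,d,b)+\Delta_P(c,\emptyset,d).\end{aligned}$$
So the four triplets approximately imply $(c,ab,d)$. By Consequence 6.1, a regular annotated graph representing them also represents $(c,ab,d)$. □

### 6.2. Open problems

1. Can the polymatroid in Consequence 6.2 always be chosen almost entropic, that is, a limit of entropy functions? Relations of this kind are discussed in [2]. Theorem 3.1 does not settle the question, because the entropies in our construction grow as $\varepsilon\to0$.
2. The exponent $c(n)$ obtained above is exponential in $n$. Can it be made polynomial?
3. Which non-regular annotated graphs, read in the manner suggested in [8, Section 6.1], have $\varepsilon$-realizations for every $\varepsilon$?

## 7. Proof of Theorem 3.2

Take the four-vertex graph of Section 3.4. It violates (2), so no distribution induces its relation.

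Let $P$ be an $\varepsilon$-realization, $\varepsilon\le1/2$, in which each attribute has at most $N=\varepsilon^{-1/5}$ values. Put $\delta=\sqrt{2\varepsilon}$. With the convention $0/0=0$, write
$$e=P(ab),\qquad f=P(abc),\qquad g=P(abd),$$
$$\tilde e=P(a)P(b),\qquad \tilde f=\frac{P(ac)P(bc)}{P(c)},\qquad \tilde g=\frac{P(ad)P(bd)}{P(d)}.$$
Apply Pinsker's inequality [3] to the four premises of (2). It shows that $e-\tilde e$, $f-\tilde f$, $g-\tilde g$ and $P-fg/e$ each have $\ell_1$-norm at most $\delta$.

Put $\theta=(\delta/N)^{1/3}\le1$. Define $q=\tilde f\tilde g/\tilde e$ on the configurations with $P(a)\ge\theta$ and $P(b)\ge\theta$, and $q=0$ elsewhere. Then $q$ is a function of $(a,c,d)$ times a function of $(b,c,d)$. The excluded configurations have probability at most $2N\theta$. On the others,
$$\Big|\frac{fg}{e}-q\Big|\le\theta^{-2}\Big(\frac{fg}{e}\,|e-\tilde e|+g\,|f-\tilde f|+\tilde f\,|g-\tilde g|\Big).$$
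For fixed values of $a$ and $b$, each of the sums $\sum_{c,d}fg/e$, $\sum_d g$ and $\sum_c\tilde f$ is at most 1. Summation therefore gives
$$\|P-q\|_1\le2N\theta+\delta+3\delta\theta^{-2}\le6N^{2/3}\delta^{1/3}\le7\varepsilon^{1/30}.$$

For small $\varepsilon$, normalizing $q$ yields a distribution that satisfies $(a,cd,b)$ exactly and lies within $\ell_1$-distance $\kappa=14\varepsilon^{1/30}\le1/2$ of $P$. The entropies of corresponding marginals of the two distributions differ by at most $\kappa\ln(N^4/\kappa)$ [3, Theorem 17.3.3]. Hence
$$\Delta_P(a,cd,b)\le4\kappa\ln(N^4/\kappa).$$
The right side tends to 0 with $\varepsilon$. But $(a,cd,b)$ is not represented, so the left side is at least 1. This is a contradiction for all sufficiently small $\varepsilon$. □

## References

[1] Boege, T.: "No eleventh conditional Ingleton inequality", arXiv:2204.03971.

[2] Boege, T., Bolt, J.H. and Studený, M.: "Self-adhesivity in lattices of abstract conditional independence models", arXiv:2402.14053.

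[3] Cover, T.M. and Thomas, J.A.: *Elements of Information Theory*, 2nd edition, Wiley, 2006.

[4] Geiger, D. and Pearl, J.: "Logical and algorithmic properties of conditional independence and graphical models", *The Annals of Statistics*, **21**, 1993, 2001–2021.

[5] Kaced, T. and Romashchenko, A.: "Conditional information inequalities for entropic and almost entropic points", *IEEE Transactions on Information Theory*, **59**, 2013; arXiv:1207.5742.

[6] Kenig, B.: "Approximate implication for probabilistic graphical models", arXiv:2310.13942.

[7] Kenig, B. and Suciu, D.: "Integrity constraints revisited: from exact to approximate implication", arXiv:1812.09987.

[8] Paz, A., Geva, R.Y. and Studený, M.: "Representation of irrelevance relations by annotated graphs", *Fundamenta Informaticae*, 2000.

[9] Studený, M.: *Probabilistic Conditional Independence Structures*, Springer, London, 2005.

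[10] Studený, M.: "Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities", *IEEE Transactions on Information Theory*, **67**, 2021, n. 11.

[11] Studený, M. and Bouckaert, R.R.: "On chain graph models for description of conditional independence structures", *The Annals of Statistics*, **26**, 1998, 1434–1495.

[12] Zhang, Z. and Yeung, R.W.: "A non-Shannon-type conditional inequality of information quantities", *IEEE Transactions on Information Theory*, **43**, 1997, 1982–1986.
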